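\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\PP}{\mathbf P}
\newcommand{\F}{\mathscr F}
\newcommand{\LL}{\mathcal L}
\newcommand{\MM}{\mathcal M}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title[Optimal estimation of a diffusion coefficient from noisy observations]{Optimal estimation of a non-linear diffusion coefficient in the one-dimensional stochastic heat equation from noisy observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

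\begin{abstract}
We determine the minimax rate for estimating the function $\sigma$ in the stochastic heat equation $Lu=\sigma(u)\dot W$, posed on the circle with space-time white noise, when one path is observed in white measurement noise of level $\delta\to0$. Let $\sigma$ be bounded away from zero and have H\"older regularity $s\ge1$. At a level with positive local time, the rate in probability is $\delta^{s/4}(\log(1/\delta))^{-s/2}$ for $s<5/2$ and $\delta^{3s/(4s+2)}$ for $s\ge5/2$. For $s=1$, the lower bound is proved at levels not taken by the initial condition. In the first regime the lower bound rests on an expansion of the likelihood to arbitrarily high order, which shows that the data do not reveal the sign of a sufficiently fine oscillation of $\sigma$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This article concerns the recovery of the function $\sigma$ from a noisy image $Y=u+\delta\dot V$ of one solution of $Lu=\sigma(u)\dot W$. Here $L$ is the heat operator in one space dimension, and $\dot W,\dot V$ are independent space-time white noises. The first noise drives the system, while the second models the measuring device. The measurement error enters the problem twice. It hides the fluctuations whose size is to be estimated, and it hides the value of $u$ at which $\sigma$ is evaluated. We show that the second effect decides the rate of estimation when $\sigma$ has regularity $1\le s<5/2$.

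For an overview of statistics for stochastic partial differential equations (SPDEs), see \cite{Cialenco}. The size of an additive noise is estimated from exact discrete observations in \cite{BT,HT}. For multiplicative noise, power variations are studied in \cite{Chong,PT} and the diffusivity is estimated in \cite{JR}. The non-parametric estimation of $\sigma=\sigma(u)$ was taken up by Andersson, Avelin, Garino, Ilmonen and Viitasaari \cite{AAGIV}. They integrate a discretization of $Lu$ over a small window, and prove that the conditional expectation of its normalized square, given the exact value $u(x_0,t_0)$, converges to $\sigma^2(u(x_0,t_0))$. Their theorems do not cover the estimation of this conditional expectation from data, measurement errors, or optimality. In their simulations the peaks of $\sigma^2$ are flattened and displaced, and they reproduce this with a toy regression having errors in the covariate. That observation is our starting point.

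The observation model used here is that of Pasemann and Rei\ss{} \cite{PR1,PR2}, who prove upper and lower bounds for coefficients of the operator in linear equations with additive noise. Their observations are Gaussian, and their lower bounds rely on this. For ordinary diffusions, state-dependent coefficients are treated in \cite{FZ,Hoffmann}, and measurement errors in \cite{HMS,JLMPV,Schmisser}.

We construct an estimator from a single noisy path and prove a matching lower bound, including the logarithmic factor. We assume that $\sigma$ is bounded away from zero and has H\"older regularity $s\ge1$. For $s=1$, the lower bound requires a level that the initial condition does not take. We know of no earlier rate for this problem. The effective sample size of the model is $\delta^{-3/2}$, see \cite{PR1}, which suggests the rate $\delta^{3s/(4s+2)}$. This is correct for $s\ge5/2$ but not for $1\le s<5/2$. For Lipschitz coefficients, the regularity assumed in \cite{AAGIV}, the suggested rate is $\delta^{1/2}$ and the true rate is $\delta^{1/4}/\sqrt{\log(1/\delta)}$. The reason is that the sign of an oscillation of $\sigma$ whose wavelength is a small multiple of $\delta^{1/4}/\sqrt{\log(1/\delta)}$ cannot be determined by any method. Under measurement noise, some flattening of peaks is therefore unavoidable. The main difficulty is to prove this for two non-Gaussian laws that a direct entropy bound does not show to be close.

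Section \ref{sec:main} defines the estimator and states the results. Section \ref{sec:prel} collects auxiliary bounds. The upper bound is proved in Section \ref{sec:upper}, and the lower bound in Sections \ref{sec:lower} and \ref{sec:osc}.

\section{A rate-optimal estimator of the diffusion function}\label{sec:main}

Let $\T=\R/\mathbb Z$, $D=\T\times[0,1]$ and $L=\partial_t-\frac12\partial_x^2$. Fix a Lipschitz function $u_0$ on $\T$, and let $u$ be the mild solution \cite{Walsh} of
\begin{equation}\label{eq:spde}
Lu=\sigma(u)\dot W,\qquad u(\cdot,0)=u_0 .
\end{equation}
We observe
\begin{equation}\label{eq:obs}
Y(\varphi)=\int_Du\varphi\,dz+\delta V(\varphi),\qquad\varphi\in L^2(D),
\end{equation}
where $V$ is a space-time white noise independent of $W$ and $\delta>0$ is known. The law of $Y$ is denoted by $\PP_\sigma$. We write $z=(x,t)$ and $a=\sigma^2$. The heat kernel $\Gamma(x,t)$ is set to zero for $t\le0$, and $\Gamma_z=\Gamma(z-\cdot)$.

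Let $s\ge1$, $M>1$ and $n=\lceil s\rceil-1$. The class $\Sigma=\Sigma(s,M)$ consists of the positive functions $\sigma$ on $\R$ for which
\[
a\ge1/M,\qquad\max_{0\le j\le n}\|a^{(j)}\|_\infty\le M,\qquad|a^{(n)}(v)-a^{(n)}(v')|\le M|v-v'|^{s-n}.
\]
A single path is informative about $\sigma(v)$ to the extent that it spends time near $v$. As for ordinary diffusions \cite{Hoffmann}, we measure this by the local time $\ell(v)$, the density of the occupation measure of $u$ on $D$. It is constructed for every $v$ in Proposition \ref{prop:lln}.

Averaging $Y$ over a box of width $\rho^2$ and duration $\rho^4$ leaves a measurement error of size $\delta\rho^{-3}$, while $u$ varies by about $\rho$ within the box. We balance the two errors, and choose a bandwidth $h$, by setting
\begin{equation}\label{eq:rho}
\rho=\delta^{1/4},\qquad h=\max\{\rho,\rho^{6/(2s+1)}\}.
\end{equation}
For $z\in D_\rho=\T\times[\rho^4,1-2\rho^4]$ and $\zeta\in[0,1]\times[1,2]$, put
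\[
\square_z=[x,x+\rho^2]\times[t-\rho^4,t],\qquad z_\zeta=(x+\rho^2\zeta_1,t+\rho^4\zeta_2).
\]
Fix $\psi\in C_c^\infty((0,1)\times(1,2))$ with $\int\psi^2=1$. Let $\psi_z(z_\zeta)=\rho^{-3}\psi(\zeta)$, and $\psi_z=0$ elsewhere. Our covariate and response are
\[
X_z=\rho^{-6}Y(\one_{\square_z}),\qquad Q_z=Y(L^*\psi_z)^2-\int(L^*\psi)^2 .
\]
The response is a version of the squared window integral of \cite{AAGIV}, with the noise correction of the pre-averaging method \cite{JLMPV}. The covariate is taken from an earlier box, like the instrumental variable in \cite{PR1}.

The response measures the average of $a(u)$ against $\psi_z^2$, which is not $a(X_z)$. To account for the difference, we introduce the forecasts $\widehat u_{z,\zeta}=\rho^{-4}Y(\Gamma_{z_\zeta}\one_{\T\times[t,t+\rho^4]})$ and the statistics
\[
\widehat J^1_z=Y(\psi_z^2)-X_z,\qquad
\widehat J^2_z=\int\psi^2(\zeta)(\widehat u_{z,\zeta}-X_z)^2d\zeta-c_0+c_1Q_z .
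\]
Here, with $\Gamma_2(t)=\int_\T\Gamma(x,t)^2dx$,
\begin{align*}
c_0&=\rho^4\int\psi^2(\zeta)\int_0^1\Gamma_2(\rho^4(\zeta_2-r))\,dr\,d\zeta,\\
c_1&=\rho^4\int\psi^2(\zeta)\int_0^{\zeta_2}\bigl(1-(1-r)_+^2\bigr)\Gamma_2(\rho^4(\zeta_2-r))\,dr\,d\zeta .
\end{align*}
Fix a level $v\in\R$. For a polynomial $P$, a weight $g$ and a random field $(\Xi_z)$, write
\[
T_z[P]=P(X_z)+P'(X_z)\widehat J^1_z+\tfrac12P''(X_z)\widehat J^2_z,\qquad
\langle\Xi\rangle_g=\frac1h\int_{D_\rho}g\Bigl(\frac{X_z-v}h\Bigr)\Xi_z\,dz .
\]
Choose $g_0,\dots,g_n\in C_c^\infty(\R)$ with $\int g_j(y)y^kdy=\one_{\{j=k\}}$ for $0\le j,k\le n$. Let $\widehat P$ be the polynomial of degree at most $n$ that solves the linear system
\begin{equation}\label{eq:system}
\langle Q-T[\widehat P]\rangle_{g_j}=0,\qquad j=0,\dots,n,
\end{equation}
with $\widehat P=0$ if the system is singular. For $s\ge5/2$ the estimator is $\widehat\sigma^2_\delta(v)=\widehat P(v)$.

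For $s<5/2$ we add a deconvolution step, in the spirit of \cite{FT}. With $\Gamma^\R$ the heat kernel of the line and $N$ a standard normal variable, define
\[
\theta(\zeta)=\Bigl\|\Gamma^\R_\zeta-\int_{[0,1]\times[-1,0]}\Gamma^\R_w\,dw\Bigr\|^2_{L^2(\R^2)},\qquad
\MM_\alpha g(y)=\int\psi^2(\zeta)\,\E\,g\Bigl(y+\frac\rho h\sqrt{1+\alpha\theta(\zeta)}\,N\Bigr)d\zeta .
\]
The function $\theta$ is bounded. Let $\mathcal K$ be a real Schwartz function whose Fourier transform is even, equals one near zero and vanishes outside $[-1,1]$. Put $\omega_*=\sqrt{c_*\log(1/\rho)}$, where $c_*>0$ is a small constant fixed in Section \ref{sec:upper}. Let $\widetilde g_\alpha$ be the Schwartz function with $\MM_\alpha\widetilde g_\alpha=\omega_*\mathcal K(\omega_*\,\cdot)$, and let $\widehat\alpha$ be the point of $[1/M,M]$ closest to $\widehat P(v)$. The estimator is
\begin{equation}\label{eq:est}
\widehat\sigma^2_\delta(v)=\widehat P(v)+\frac{\langle Q-T[\widehat P]\rangle_{\widetilde g_{\widehat\alpha}}}{\langle1\rangle_{g_0}},
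\end{equation}
where the fraction is zero if its denominator vanishes. Neither estimator uses $u_0$.

Define the rate
\[
r_\delta=\begin{cases}\delta^{s/4}\,(\log(1/\delta))^{-s/2},&1\le s<5/2,\\[2pt]
\delta^{3s/(4s+2)},&s\ge5/2.\end{cases}
\]

\begin{theorem}\label{thm:upper}
Let $s\ge1$ and $M>1$. For every $l>0$,
\begin{equation}\label{eq:upper}
\lim_{b\to\infty}\limsup_{\delta\to0}\sup_{v\in\R}\sup_{\sigma\in\Sigma}
\Pp\bigl(|\widehat\sigma^2_\delta(v)-\sigma^2(v)|>b\,r_\delta,\ \ell(v)\ge l\bigr)=0 .
\end{equation}
Moreover, if $z_0$ is uniformly distributed on $D$ and independent of $(W,V)$, then
\begin{equation}\label{eq:upper2}
\lim_{b\to\infty}\limsup_{\delta\to0}\sup_{\sigma\in\Sigma}
\Pp\bigl(|\widehat\sigma^2_\delta(u(z_0))-\sigma^2(u(z_0))|>b\,r_\delta\bigr)=0 .
\end{equation}
\end{theorem}

The rate in \eqref{eq:upper} cannot be improved, even if $u_0$ is known.

\begin{theorem}\label{thm:lower}
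Let $s\ge1$, $M>1$ and $v\in\R$. If $s=1$, suppose that $v\notin u_0(\T)$. Then there are $c,l>0$ such that
\[
\liminf_{\delta\to0}\inf_{\widetilde a}\sup_{\sigma\in\Sigma}
\Pp\bigl(|\widetilde a-\sigma^2(v)|\ge c\,r_\delta,\ \ell(v)\ge l\bigr)>0,
\]
where the infimum is over all measurable functions $\widetilde a$ of $Y$.
\end{theorem}

For $s<5/2$ this follows from the next result. Let $\chi$ be the characteristic function of a smooth even probability density supported in $[-1,1]$.

\begin{theorem}\label{thm:osc}
Let $s$ and $v$ be as in Theorem \ref{thm:lower}. There are $A,\gamma>0$, depending only on $s$, with the following property. If $\omega=A\sqrt{\log(1/\rho)}$, $0<\eta\le\rho^s$ and
\[
\sigma_\pm^2(v+\rho y)=1\pm\eta\,\chi(y)\cos(\omega y),\qquad y\in\R,
\]
then $\|\PP_{\sigma_+}-\PP_{\sigma_-}\|_\TV\le C\rho^\gamma$ for all small $\delta$, with $C$ independent of $\delta$ and $\eta$.
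\end{theorem}

\begin{remark}
Theorem \ref{thm:upper} remains true, with the same estimator, if an unknown predictable drift bounded by a fixed constant is added to \eqref{eq:spde}. Indeed, Girsanov's theorem removes the drift, and the density has a uniformly bounded second moment. Theorem \ref{thm:lower} also covers data that are functions of $Y$, such as the averages of $u$ over $N$ equal pixels with independent Gaussian errors of variance $N\delta^2$. We do not treat the variable coefficients and the spatially colored noise of \cite{AAGIV}, coefficients with zeros, or adaptation to $s$.
\end{remark}

\section{Preliminary bounds and auxiliary results}\label{sec:prel}

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, $\|\cdot\|$ for the space-time $L^2$-norm, and $|z|=|x|+|t|^{1/2}$. The filtration $(\F_t)$ is generated by $W$ and $V$. The symbol $O_{L^1}(\epsilon)$ denotes a variable with $L^1$-norm at most $C\epsilon$, and $O_{L^p}(\epsilon)$ one with $L^p$-norm at most $C_p\epsilon$ for every finite $p$. In Sections \ref{sec:prel} and \ref{sec:upper}, constants are uniform in $\sigma\in\Sigma$ and $v\in\R$.

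\subsection{Heat kernel and moment bounds}
For times in $(0,2]$ we have the standard bounds
\begin{equation}\label{eq:heat}
\begin{gathered}
\Gamma_2(t)\asymp t^{-1/2},\qquad\int|x|\Gamma^2dx\le C,\qquad\|\Gamma_z-\Gamma_{z'}\|^2\le C|z-z'|,\\
\int(\partial_x\Gamma)^2dx\le Ct^{-3/2},\qquad\int(\partial_t\Gamma)^2dx\le Ct^{-5/2}.
\end{gathered}
\end{equation}
On the line they hold for all times. The Burkholder--Davis--Gundy (BDG) inequality gives $\|\int F\,dW\|_p^2\le C_p\int\|F(z)\|_p^2dz$ for predictable $F$ and $p\ge2$. Together with Kolmogorov's criterion, it yields
\begin{equation}\label{eq:mom}
u(z)-u(z')=O_{L^p}(|z-z'|^{1/2}),\qquad\sup_{\T\times[0,2]}|u|=O_{L^p}(1),
\end{equation}
with constants depending on $\sigma$ only through $\|\sigma\|_\infty$; see \cite{Walsh}.

The next two lemmas use the device of freezing the coefficient over a short time, cf.\ \cite{FP}.

\begin{lemma}\label{lem:freeze}
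Let $w=(x,t)\in D$ and $0<\tau\le t$. Put $u^*(z)=\E[u(z)\mid\F_{t-\tau}]$, and let $\Gamma_z^*$ be the restriction of $\Gamma_z$ to times after $t-\tau$. Then $u(w)-u^*(w)=O_{L^p}(\tau^{1/4})$. If $|z-w|^2\le\tau/2$, then
\[
u(z)=u^*(w)+\sigma(u^*(w))W(\Gamma^*_z)+O_{L^p}\bigl(\tau^{1/2}+|z-w|\tau^{-1/4}\bigr).
\]
\end{lemma}

\begin{proof}
We have $u(z)-u^*(z)=\int\Gamma_z^*\sigma(u)\,dW$, which gives the first claim. By \eqref{eq:mom},
\[
\|\sigma(u(z'))-\sigma(u^*(w))\|_p^2\le C(|z'-z|+\tau^{1/2}).
\]
By BDG and \eqref{eq:heat}, replacing $\sigma(u)$ by $\sigma(u^*(w))$ thus costs $O_{L^p}(\tau^{1/2})$. Finally, $u^*(z)-u^*(w)$ is the sum of a deterministic term of size $O(|z-w|)$ and the stochastic integral of $(\Gamma_z-\Gamma_w)\sigma(u)$ over the times before $t-\tau$. By the derivative bounds in \eqref{eq:heat}, this integral is $O_{L^p}(|z-w|\tau^{-1/4})$.
\end{proof}

\begin{lemma}\label{lem:ball}
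For every $\beta\in[0,1)$, $h>0$ and $w=(x,t)\in D$ with $t>0$,
\[
\Pp(|u(w)-v|\le h)\le C_\beta h^\beta t^{-1/4}.
\]
\end{lemma}

\begin{proof}
The claim is trivial for $\beta=0$ and for $h\ge1$. Suppose it holds for some $\beta$. Let $h<1$, let $\epsilon>0$ be small, and apply Lemma \ref{lem:freeze} with $z=w$ and $\tau=h^3\wedge t$. Outside an event of probability $Ch$, the error term is at most $h$ and $|u(w)-u^*(w)|\le h^{3/4-\epsilon}$. Given $\F_{t-\tau}$, the main term has a density bounded by $C\tau^{-1/4}$. If $\tau=t$, this gives the bound $Cht^{-1/4}$. Otherwise,
\begin{align*}
\Pp(|u(w)-v|\le h)&\le Ch^{1/4}\,\Pp(|u^*(w)-v|\le2h^{3/4-\epsilon})+Ch\\
&\le Ch^{1/4}\,\Pp(|u(w)-v|\le3h^{3/4-\epsilon})+Ch .
\end{align*}
Hence the claim holds with exponent $\frac14+(\frac34-\epsilon)\beta$. Iteration reaches every exponent below one.
\end{proof}

\subsection{Local time and a law of large numbers}
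Put $\|g\|_*=\sup_y(1+|y|)^{200+s}(|g(y)|+|g'(y)|)$. In this subsection $\rho$ and $h$ are free parameters with $0<\rho\le h\le1/2$.

\begin{proposition}\label{prop:lln}
The occupation measure of $u$ on $D$ has a density $\ell$ such that, for every $v$,
\begin{equation}\label{eq:loc}
\frac1h\int_Dg\Bigl(\frac{u(z)-v}h\Bigr)dz=\ell(v)\int g+O_{L^1}(\|g\|_*h^{1/8}).
\end{equation}
The variables $\ell(v)$ are uniformly integrable over $v$ and $\sigma$. Moreover, let $F(y,d)$ be locally Lipschitz with $|F|+|\nabla F|\le(1+|y|)^{-200}(1+|d|)^{200+s}$, and let $Z_\zeta\sim N(0,1+a(v)\theta(\zeta))$. Then, uniformly in $\zeta$,
\begin{equation}\label{eq:lln}
\frac1h\int_{D_\rho}F\Bigl(\frac{u(z_\zeta)-v}h,\frac{X_z-u(z_\zeta)}h\Bigr)dz
=\ell(v)\int\E F\Bigl(y,\frac\rho hZ_\zeta\Bigr)dy+O_{L^1}(h^{1/8}).
\end{equation}
\end{proposition}

\begin{proof}
It suffices to consider small $h$. Write $w=z_\zeta$, let $t$ be the time of $w$, and let $(y_w,d_w)$ be the argument of $F$ on the left of \eqref{eq:lln}. By \eqref{eq:mom}, $d_w=O_{L^p}(1)$. Put $\tau=h^3$. The times $t\le\tau$ contribute $O_{L^1}(h^2)$ and are discarded.

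\emph{Step 1: Gaussian approximation.} In the notation of Lemma \ref{lem:freeze}, let $\sigma_*=\sigma(u^*(w))$, and let $\overline\Gamma{}^*$ be the average of $\Gamma^*_{z'}$ over $z'\in\square_z$. Put $N=W(\Gamma_w^*)$ and $N'=W(\overline\Gamma{}^*-\Gamma^*_w)$. The lemma gives
\[
u(w)=u^*(w)+\sigma_*N+O_{L^p}(h^{3/2}),\qquad X_z-u(w)=\sigma_*N'+\rho N''+O_{L^p}(h^{5/4}),
\]
where $N''=\rho^{-3}V(\one_{\square_z})$ is standard normal. The standard deviation of $N$ is of order $h^{3/4}$, and that of $N'$ is $\rho\sqrt{\theta(\zeta)}+O(h^{5/4})$. Indeed, the leading term follows by scaling on the line, the restriction to times after $t-\tau$ changes it by $O(\rho^2\tau^{-1/4})$, and periodization changes it by $O(e^{-c/\tau})$.

By polarization and \eqref{eq:heat}, $|\E NN'|\le C\rho^2$. So the projection of $N'$ on $N$ is $O_{L^p}(h^{5/4})$. Normalizing the orthogonal component, we get $N'=\rho\sqrt{\theta(\zeta)}N_1+O_{L^p}(h^{5/4})$, where $N_1$ is standard normal and $N,N_1,N'',\F_{t-\tau}$ are independent. Define the $\F_t$-measurable variables
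\[
\widetilde y_w=\frac{u^*(w)+\sigma_*N-v}h,\qquad
\widetilde d_w=\frac\rho h\bigl(\sigma(v)\sqrt{\theta(\zeta)}N_1+N''\bigr).
\]
Since $|\sigma_*-\sigma(v)|\le Ch|y_w|+O_{L^p}(h^{3/4})$, we have
\[
y_w-\widetilde y_w=O_{L^p}(h^{1/2}),\qquad|d_w-\widetilde d_w|\le Ch|y_wN_1|+O_{L^p}(h^{1/4}).
\]
On $\{|y_w|>h^{-1/100}\}$, both $F(y_w,d_w)$ and $F(\widetilde y_w,\widetilde d_w)$ are $O_{L^p}(h^2)$. On the complement their difference is $O_{L^p}(h^{1/4})$. By Lemma \ref{lem:ball} and H\"older's inequality, the difference has $L^1$-norm at most $Ch^{1/4+9/10}t^{-1/4}$. Hence replacing $(y_w,d_w)$ by $(\widetilde y_w,\widetilde d_w)$ in \eqref{eq:lln} costs $O_{L^1}(h^{3/20})$.

\emph{Step 2: Conditioning.} The variables $F(\widetilde y_w,\widetilde d_w)-\E[F(\widetilde y_w,\widetilde d_w)\mid\F_{t-\tau}]$ are bounded in $L^2$. They are orthogonal when their times differ by more than $\tau$, so they contribute $O_{L^1}(h^{-1}\tau^{1/2})=O_{L^1}(h^{1/2})$. Let $\varphi_w$ be the conditional density of $u^*(w)+\sigma_*N$, and let $\overline F(y)=\E F(y,\rho Z_\zeta/h)$. Then
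\[
h^{-1}\E[F(\widetilde y_w,\widetilde d_w)\mid\F_{t-\tau}]=\int\overline F(y)\varphi_w(v+hy)\,dy .
\]
We have $|\varphi_w'(v')|\le Ch^{-3/2}\exp(-c(v'-u^*(w))^2h^{-3/2})$ and $u^*(w)=u(w)+O_{L^p}(h^{3/4})$. Lemma \ref{lem:ball} therefore gives $\sup_{v'}\E|\varphi'_w(v')|\le Ch^{-3/2+7/10}t^{-1/4}$, and replacing $\varphi_w(v+hy)$ by $\varphi_w(v)$ costs $O_{L^1}(h^{1/5})$. This proves \eqref{eq:lln} with $\ell(v)$ replaced by
\[
\ell_h(v)=\int_{\T\times[\tau,1]}\varphi_w(v)\,dw,
\]
since the missing final time layer contributes $O(\rho^4h^{-3/4})$. Note that $\ell_h(v)$ does not depend on $F$, $\rho$ or $\zeta$.

\emph{Step 3: The local time.} Taking $F(y,d)=g(y)$ gives \eqref{eq:loc} with $\ell_h$ in place of $\ell$. After rescaling $g$, the left side can also be written with any $h'\in[h,2h]$. Hence $\|\ell_h(v)-\ell_{h'}(v)\|_1\le Ch^{1/8}$. Summing over dyadic scales, we find a limit $\ell(v)$ with $\|\ell_h(v)-\ell(v)\|_1\le Ch^{1/8}$, and it has a jointly measurable version. Integrating \eqref{eq:loc} against test functions of $v$ identifies it as the occupation density. Uniform integrability follows because the left side of \eqref{eq:loc} is bounded by $\|g\|_\infty/h$.
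\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

\subsection{Decomposition and proof of Theorem \ref{thm:upper}}
For a function $\phi$ on $\R$, write $[\phi]_z=\int\psi_z^2\,\phi(u)$. The next proposition says that, after averaging, $Q$ may be replaced by $[a]$ and $T[P]$ by $[P]$. The polynomial part of $a$ then cancels in \eqref{eq:system}, so the slow rate in Proposition \ref{prop:lln} only affects terms that are already of size $h^s$. Put $e_k(v')=(v'-v)^k$.

\begin{proposition}\label{prop:noise}
For $0\le k\le n$,
\[
\|\langle Q-[a]\rangle_g\|_1+\|\langle T[e_k]-[e_k]\rangle_g\|_1\le C\|g\|_*\rho^3h^{-1/2}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Write $\ell=\ell(v)$ and $\MM=\MM_{a(v)}$. Suppose $|\phi|+|\phi'|\le C(1+|y|)^s$. Applying \eqref{eq:lln} to $F(y,d)=g(y+d)\phi(y)$ and integrating against $\psi^2(\zeta)$ gives
\[
\bigl\langle[\phi((\cdot-v)/h)]\bigr\rangle_g=\ell\int\phi\,\MM g+O_{L^1}(\|g\|_*h^{1/8}).
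\]
Let $P_v$ be the Taylor polynomial of $a$ at $v$ of degree $n$. We may take $\phi(y)=y^k$ for $k\le n$ and, since $s\ge1$, also $\phi(y)=h^{-s}(a-P_v)(v+hy)$. With Proposition \ref{prop:noise} we obtain
\begin{align}
\langle Q-T[P_v]\rangle_g&=\ell\int(a-P_v)(v+hy)\,\MM g(y)\,dy+O_{L^1}\bigl(\|g\|_*(h^{s+1/8}+\rho^3h^{-1/2})\bigr),\label{eq:rhs}\\
\langle T[h^{-k}e_k]\rangle_g&=\ell\int y^k\MM g(y)\,dy+O_{L^1}\bigl(\|g\|_*(h^{1/8}+\rho^3h^{-k-1/2})\bigr).\label{eq:matrix}
\end{align}
Below, $O_\Pp$ denotes boundedness in probability on $\{\ell\ge l\}$ as $\delta\to0$, uniformly in $v$ and $\sigma$.

By \eqref{eq:rho}, $\rho^3h^{-1/2}\le h^s$. So for $g=g_j$, the quantity \eqref{eq:rhs} is $O_{L^1}(h^s)$, and the error in \eqref{eq:matrix} tends to zero because $k\le n<s$. The operator $\MM$ is symmetric and maps $y^k$ to $y^k$ plus lower order terms with bounded coefficients. Hence the matrix $(\int y^k\MM g_j)_{j,k}$ is triangular with unit diagonal and has a bounded inverse. It follows from \eqref{eq:system} that
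\begin{equation}\label{eq:pilot}
\widehat P-P_v=h^s\sum_{k\le n}\beta_kh^{-k}e_k,\qquad\beta_k=O_\Pp(1).
\end{equation}
For $s\ge5/2$ we have $h^s=r_\delta$, and \eqref{eq:upper} follows.

Let $s<5/2$, so that $h=\rho$ and $n\le2$. For $\alpha\in[1/M,M]$, the Fourier multiplier of $\MM_\alpha$ is
\[
\int\psi^2(\zeta)e^{-\lambda^2(1+\alpha\theta(\zeta))/2}d\zeta\ge e^{-C\lambda^2},
\]
and its derivatives in $(\lambda,\alpha)$ are bounded. Fourier inversion gives $\|\widetilde g_\alpha\|_*+\|\partial_\alpha\widetilde g_\alpha\|_*\le Ce^{C\omega_*^2}$. Put $\epsilon=\frac12\min\{\frac18,\frac52-s\}$, and fix $c_*$ so small that this bound is at most $C\rho^{-\epsilon}$.

Each error term $\mathcal E(g)$ in \eqref{eq:rhs} and \eqref{eq:matrix} is linear in $g$. Therefore
\[
\sup_\alpha|\mathcal E(\widetilde g_\alpha)|\le|\mathcal E(\widetilde g_1)|+\int_{1/M}^M|\mathcal E(\partial_\alpha\widetilde g_\alpha)|\,d\alpha,
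\]
and we may insert the random weight $\widetilde g_{\widehat\alpha}$. Using \eqref{eq:pilot}, we find
\[
\langle Q-T[\widehat P]\rangle_{\widetilde g_{\widehat\alpha}}
=\ell\int(a-\widehat P)(v+\rho y)\,\MM\widetilde g_{\widehat\alpha}(y)\,dy+O_\Pp(\rho^{s+\epsilon}).
\]
Since $\widehat\alpha-a(v)=O_\Pp(\rho^s)$, replacing $\widehat\alpha$ by $a(v)$ on the right costs $O_\Pp(\rho^{2s-\epsilon})$. The kernel $\mathcal K$ has integral one and vanishing higher moments, so the integral becomes
\[
\int(a-\widehat P)(v+\rho y/\omega_*)\,\mathcal K(y)\,dy=a(v)-\widehat P(v)+O\bigl((\rho/\omega_*)^s\bigr).
\]
Finally, $\langle1\rangle_{g_0}=\ell+O_{L^1}(\rho^{1/8})$. Hence \eqref{eq:est} has error $O_\Pp((\rho/\omega_*)^s+\rho^{s+\epsilon})=O_\Pp(r_\delta)$, which proves \eqref{eq:upper}.

Let $E_v=\{|\widehat\sigma_\delta^2(v)-a(v)|>br_\delta\}$. For any $v_1,l>0$, the probability in \eqref{eq:upper2} equals
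\[
\int\E[\ell(v)\one_{E_v}]\,dv\le\Pp(\sup\nolimits_D|u|>v_1)+2v_1l+2v_1\sup_v\E\bigl[\ell(v)\one_{E_v\cap\{\ell(v)\ge l\}}\bigr].
\]
The last term vanishes in the limit, by \eqref{eq:upper} and uniform integrability. Letting $l\to0$ and then $v_1\to\infty$ proves \eqref{eq:upper2}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:noise}}
\begin{proof}
Assume $\|g\|_*=1$. The weight $g((X_z-v)/h)$ is $\F_t$-measurable. Even after multiplication by $(1+|X_z-v|)^n$, it is bounded by $G_z=(1+|X_z-v|/h)^{-200}\le1$. By \eqref{eq:lln},
\begin{equation}\label{eq:G}
\E\int_{D_\rho}G_z^2\,dz\le Ch .
\end{equation}
The weak form of \eqref{eq:spde} gives $Y(L^*\psi_z)=\int\psi_z\sigma(u)\,dW+\delta V(L^*\psi_z)$, and $\delta\|L^*\psi_z\|=\|L^*\psi\|$. By It\^o's formula, $Q_z-[a]_z$ is a stochastic integral with respect to $(W,V)$ whose integrands vanish outside the support of $\psi_z$. Its second moment given $\F_t$ is bounded. Two such weighted integrals are orthogonal unless the supports overlap. For fixed $z$, this happens on a set of points $z'$ of measure $O(\rho^6)$. Hence \eqref{eq:G} gives $\|\langle Q-[a]\rangle_g\|_2^2\le Ch^{-2}\rho^6h$, as required.

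Let $J_z^j=\int\psi_z^2(u-X_z)^j$. Since $u(z_\zeta)-X_z=O_{L^p}(\rho)$, Taylor's formula gives
\[
T_z[e_k]-[e_k]_z=e_k'(X_z)(\widehat J^1_z-J^1_z)+\tfrac12e_k''(X_z)(\widehat J^2_z-J^2_z)+(1+|X_z-v|)^nO_{L^p}(\rho^3).
\]
The last term contributes $O_{L^1}(\rho^3h^{-1/2})$, by \eqref{eq:G} and the Cauchy--Schwarz inequality. The first term is covered by the orthogonality argument above, because $\widehat J_z^1-J_z^1=\delta V(\psi_z^2)$.

For the second term, put $u^\circ=\E[u(z_\zeta)\mid\F_t]$. The semigroup property and the stochastic Fubini theorem give
\begin{align*}
u(z_\zeta)&=u^\circ+\int_{t'>t}\Gamma_{z_\zeta}(z')\sigma(u(z'))\,W(dz'),\\
\widehat u_{z,\zeta}&=u^\circ+\int_{t'>t}\Bigl(1-\frac{t'-t}{\rho^4}\Bigr)_+\Gamma_{z_\zeta}(z')\sigma(u(z'))\,W(dz')+V(\Gamma_{z_\zeta}\one_{\T\times[t,t+\rho^4]}).
\end{align*}
We subtract $X_z$ and apply the conditional isometry. The term $(u^\circ-X_z)^2$ is common to both second moments. Replacing $a(u(z'))$ by $a(u(z))$ costs $O_{L^p}(\rho^3)$, by \eqref{eq:heat} and \eqref{eq:mom}. Thus
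\[
\E\Bigl[J_z^2-\int\psi^2(\zeta)(\widehat u_{z,\zeta}-X_z)^2d\zeta\Bigm|\F_t\Bigr]=c_1a(u(z))-c_0+O_{L^p}(\rho^3).
\]
Also $c_0,c_1=O(\rho^2)$ and $\E[Q_z\mid\F_t]=a(u(z))+O_{L^p}(\rho)$. Hence $\E[\widehat J^2_z-J^2_z\mid\F_t]=O_{L^p}(\rho^3)$, which is again handled by \eqref{eq:G}. The conditionally centered part of $\widehat J^2_z-J^2_z$ is $O_{L^p}(\rho^2)$ and $\F_{t+2\rho^4}$-measurable. By orthogonality in time, it contributes $O_{L^1}(h^{-1}\rho^4)$, and $h^{-1}\rho^4\le\rho^3$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

The regime $s\ge5/2$ only needs an entropy bound. We obtain it from a coupling with feedback control, a technique known from the ergodic theory of infinite-dimensional equations; see \cite{KS}.

\begin{lemma}\label{lem:KL}
For $\sigma\in\Sigma$, the relative entropy satisfies
\[
\mathrm{KL}(\PP_\sigma\,\|\,\PP_1)\le C\rho^{-6}\,\E\int_D(\sigma(u)-1)^2dz .
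\]
\end{lemma}

\begin{proof}
Let $w$ solve $(L+\delta^{-1})w=(\sigma(u)-1)\dot W$ with zero initial value. Then
\[
L(u-w)=\dot W+w/\delta,\qquad Y=(u-w)+\delta(\dot V+w/\delta).
\]
So $Y$ is produced by the model with $\sigma=1$ from two noises that both carry the adapted drift $w/\delta$. By Girsanov's theorem, the law of a white noise with an adapted drift has relative entropy at most half the expected squared $L^2$-norm of the drift; see \cite{Lehec}. Hence
\[
\mathrm{KL}(\PP_\sigma\,\|\,\PP_1)\le\delta^{-2}\E\|w\|^2\le\delta^{-2}\int_0^1e^{-2r/\delta}\Gamma_2(r)\,dr\ \E\int_D(\sigma(u)-1)^2dz .
\]
The integral in $r$ is at most $C\delta^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\ell^1(v)$ be the local time for $\sigma=1$. This solution is Gaussian, so \eqref{eq:loc} shows that $\E\ell^1(v)>0$. Choose $l,p_0>0$ with $\Pp(\ell^1(v)>3l)\ge4p_0$. We construct $\sigma_0,\sigma_1\in\Sigma$ that tend uniformly to one and satisfy, for small $\delta$,
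\begin{equation}\label{eq:two}
|\sigma_0^2(v)-\sigma_1^2(v)|\ge2cr_\delta,\qquad\|\PP_{\sigma_0}-\PP_{\sigma_1}\|_\TV\le p_0 .
\end{equation}

For $s\ge5/2$, take $\sigma_0=1$ and $\sigma_1^2=1+c'h^s\chi((\cdot-v)/h)$. This lies in $\Sigma$ for small $c'$. By Lemma \ref{lem:KL} and \eqref{eq:loc}, the relative entropy is at most $Cc'^2\rho^{-6}h^{2s+1}=Cc'^2$. Pinsker's inequality gives \eqref{eq:two} if $c'$ is small enough.

For $s<5/2$, take the pair $\sigma_\pm$ of Theorem \ref{thm:osc} with $\eta=c'(\rho/\omega)^s\asymp r_\delta$. The $j$-th derivative of $\sigma_\pm^2-1$ is bounded by $c'2^j(\rho/\omega)^{s-j}$. Interpolating between $j=n$ and $j=n+1$ shows that $\sigma_\pm\in\Sigma$ for small $c'$. Theorem \ref{thm:osc} gives \eqref{eq:two}.

When driven by the same noise, the solutions for $\sigma_0$ and $\sigma_1$ converge in $L^2(\Omega\times D)$ to the solution for $\sigma=1$. Since \eqref{eq:loc} is uniform over $\Sigma$, their local times at $v$ converge to $\ell^1(v)$ in $L^1$. By \eqref{eq:lln}, the statistic $\widehat\ell=\langle1\rangle_{g_0}$ satisfies $\|\widehat\ell-\ell(v)\|_1\to0$ uniformly over $\Sigma$. Hence $\PP_{\sigma_0}(\widehat\ell\ge2l)\ge3p_0$ for small $\delta$. For every estimator $\widetilde a$, \eqref{eq:two} now implies
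\[
\sum_{i=0,1}\PP_{\sigma_i}\bigl(|\widetilde a-\sigma_i^2(v)|\ge cr_\delta,\ \widehat\ell\ge2l\bigr)\ge\PP_{\sigma_0}(\widehat\ell\ge2l)-p_0\ge2p_0 .
\]
The probability that $\widehat\ell\ge2l$ and $\ell(v)<l$ tends to zero, and the theorem follows.
\end{proof}

\section{Proof of Theorem \ref{thm:osc}}\label{sec:osc}

\subsection{The idea of the proof}
For the pair $\sigma_\pm$ used above, the bound of Lemma \ref{lem:KL} is of order $\rho^{2s-5}$ up to logarithms. It diverges for $s<5/2$, so we compare the two laws directly.

We cut time into short blocks, on which the likelihood can be expanded in powers of $\eta$. The coefficient of $\eta^k$ is a Gaussian integral over $k$ points, each carrying a frequency close to $\omega$ or $-\omega$. For odd $k$ these frequencies cannot cancel, and the uncertainty about $u$ that remains after observing $Y$ damps the term by $e^{-c\omega^2}$. The even terms are the same for both signs. The state at the start of a block is not observed, but its influence disappears from the conditional likelihood of the following block. This allows us to join the blocks.

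The argument is modeled on cluster expansions for Coulomb gases, cf.\ \cite{BF}, with frequencies in the role of charges. We only need finitely many terms and use no result from that theory.

\subsection{Decomposition and proof of Theorem \ref{thm:osc}}
Put $U(x,t)=\rho^{-1}(u(\rho^2x,\rho^4t)-v)$, and transform $Y$ in the same way. With new independent white noises, the model becomes
\begin{equation}\label{eq:scaled}
LU=\sqrt{1+\epsilon f(U)}\,\dot W,\qquad Y=U+\dot V,\qquad\epsilon=\pm\eta,
\end{equation}
on $\T_\rho\times[0,\rho^{-4}]$, where $\T_\rho=\R/\rho^{-2}\mathbb Z$. Here
\[
f(y)=\chi(y)\cos(\omega y)=\int e^{i\lambda y}\nu(d\lambda),
\]
and $\nu$ is a symmetric probability measure supported in $\{\,||\lambda|-\omega|\le1\}$. From now on $\Gamma$ is the heat kernel of $\T_\rho$. It satisfies $\int\Gamma(x,t)^2dx\le Ct^{-1/2}$ for $t\le2\rho^{-4}$.

Let $\gamma=\min\{\frac1{10},\frac{s-1}3\}$ if $s>1$, and $\gamma=\frac1{10}$ if $s=1$. Set
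\[
\kappa=\rho^\gamma,\qquad K=\lceil60/\gamma\rceil,\qquad R=\log^2(1/\rho).
\]
Throughout, $\rho$ is small, so that in particular $\omega\le R$.

For $\xi\in C(\T_\rho)$, let $\overline\xi$ solve $L\overline\xi=0$ with initial value $\xi$. We call $\xi$ \emph{admissible} if
\[
\|\xi\|_\infty\le\rho^{-2},\qquad\eta\,\bigl\|(1+|\overline\xi|)^{-1}\bigr\|_{L^2(\T_\rho\times[0,2R])}\le\kappa^2 .
\]
For $S\in\{R,2R\}$, let $\PP_\epsilon^{\xi,S}$ be the law of $Y$ on $\T_\rho\times[0,S]$ when \eqref{eq:scaled} is started from $\xi$. These laws are mixtures of $L^2$-shifts of white noise, so for fixed $S$ they are all equivalent. Put $\LL^S_\pm=d\PP^{\xi,S}_{\pm\eta}/d\PP_0^{\xi,S}$. Norms and expectations $\E_0$ of functions of $Y$ refer to $\PP_0^{\xi,2R}$. Constants are uniform over admissible $\xi$.

\begin{proposition}\label{prop:adm}
For either sign and every $t_0\le\rho^{-4}$, the state $U(\cdot,t_0)$ is admissible with probability at least $1-C\rho^{15}$.
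\end{proposition}

\begin{proposition}\label{prop:exp}
Let $\xi$ be admissible. There are functions $\LL^S_k$ of $Y$, with $\LL^S_0=1$, such that for $k<K$ and all finite $p$,
\[
\|\eta^k\LL_k^S\|_p\le C_p\kappa^k,\qquad\Bigl\|\LL^S_\pm-\sum_{k<K}(\pm\eta)^k\LL_k^S\Bigr\|_1\le C\kappa^K .
\]
For bounded $\Phi$, $\E_0[\Phi\LL_k^S]$ is the $k$-th Taylor coefficient of $\epsilon\mapsto\int\Phi\,d\PP_\epsilon^{\xi,S}$ at zero.
\end{proposition}

Let $\Lambda_k^S$ be the coefficient of $\epsilon^k$ in the formal series $\log\sum_{j<K}\epsilon^j\LL_j^S$.

\begin{proposition}\label{prop:even}
Let $A$ be large enough, depending only on $s$. There are real functions $\Delta_k$ of the observation on $[0,2R]$, not depending on $\xi$ and equal to zero for odd $k$, such that for every admissible $\xi$ and $1\le k<K$,
\[
\|\Lambda_k^{2R}-\Lambda_k^R-\Delta_k\|_1\le C\rho^{60}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:osc}]
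Define
\[
\Psi=\min\Bigl\{2,\ \exp\sum_{1\le k<K}\eta^k\Delta_k\Bigr\}.
\]
Fix a sign and an admissible $\xi$. Let $E$ be the event on which, for both values of $S$ and all $1\le k<K$, we have $|\eta^k\LL_k^S|\le\kappa^{k/2}$, the remainder in Proposition \ref{prop:exp} is at most $\kappa^{K/2}$, and the difference in Proposition \ref{prop:even} is at most $\rho^{30}$. By Markov's inequality, $\PP_0^{\xi,2R}(E^c)\le C\rho^{30}$.

If $|b_k|\le1$ for all $k$, the function $y\mapsto\log(1+\sum_{1\le k<K}b_ky^k)$ is analytic and uniformly bounded on $|y|\le1/3$. Its Taylor expansion at $y=\kappa^{1/2}$ shows that, on $E$,
\[
\log\LL_\pm^S=\sum_{1\le k<K}(\pm\eta)^k\Lambda_k^S+O(\rho^{30}).
\]
On $E$ both likelihoods are close to one. Since $\Delta_k=0$ for odd $k$, it follows that $\LL_\pm^{2R}=\Psi\LL_\pm^R+O(\rho^{30})$ there. Proposition \ref{prop:exp} and the Cauchy--Schwarz inequality give $\E_0[\LL_\pm^S\one_{E^c}]\le C\rho^{15}$. Hence
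\begin{equation}\label{eq:ratio}
\E_0|\LL_\pm^{2R}-\Psi\LL_\pm^R|\le C\rho^{15}.
\end{equation}

Let $Y_j$ be the observation on $[jR,(j+1)R]$, and let $\mathsf K_\epsilon^\xi(Y_0,\cdot)$ be the conditional law of $Y_1$ given $Y_0$ under $\PP_\epsilon^{\xi,2R}$. By Bayes' formula, $\mathsf K^\xi_{\pm\eta}=(\LL_\pm^{2R}/\LL_\pm^R)\mathsf K_0^\xi$. So the left side of \eqref{eq:ratio} is the mean of $\|\mathsf K^\xi_{\pm\eta}-\Psi\mathsf K_0^\xi\|_\TV$ under $\PP_{\pm\eta}^{\xi,R}$. By Lemma \ref{lem:gauss}(v) below, we may replace $\mathsf K_0^\xi$ by $\mathsf K_0^0$. Let $\mathsf K$ be $\Psi\mathsf K_0^0$ normalized to a probability kernel. Normalization at most doubles the distance to a probability measure, so
\begin{equation}\label{eq:kernel}
\int\|\mathsf K_{\pm\eta}^\xi(y,\cdot)-\mathsf K(y,\cdot)\|_\TV\,\PP_{\pm\eta}^{\xi,R}(dy)\le C\rho^{15}.
\end{equation}
The kernel $\mathsf K$ depends neither on $\xi$ nor on the sign.

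We return to the whole time interval and extend it to a multiple of $R$, which can only increase the total variation distance. Given $\F_{(j-1)R}$, the pair $(Y_{j-1},Y_j)$ has law $\PP^{\xi,2R}_{\pm\eta}$ with $\xi=U(\cdot,(j-1)R)$. By \eqref{eq:kernel}, Proposition \ref{prop:adm} and Jensen's inequality,
\[
\E\bigl\|\Pp(Y_j\in\cdot\mid Y_0,\dots,Y_{j-1})-\mathsf K(Y_{j-1},\cdot)\bigr\|_\TV\le C\rho^{15},\qquad j\ge1 .
\]
There are at most $\rho^{-4}$ blocks. We replace the conditional laws by $\mathsf K$ one at a time, starting with the last. This shows that, for either sign, the law of $(Y_j)_j$ is within $C\rho^{11}$ of the Markov chain with kernel $\mathsf K$ and the same law of $Y_0$. The initial state is deterministic, hence admissible by Proposition \ref{prop:adm}. By Proposition \ref{prop:exp}, the two laws of $Y_0$ are within $C\kappa$ of each other, and therefore so are the two chains.
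\end{proof}

\subsection{Proof of Proposition \ref{prop:adm}}
Here and below, $\phi_0\in C_c^\infty((-1,1)^2)$ is a fixed function with $\phi_0(0)=1$.

\begin{proof}
Put $\xi=U(\cdot,t_0)$. The bound on $\|\xi\|_\infty$ follows from \eqref{eq:mom}. For $s>1$ the second condition always holds, because $\eta\rho^{-1}\sqrt{2R}\le\kappa^2$. Let $s=1$, and let $U^0$ be the Gaussian solution of \eqref{eq:scaled} with $\epsilon=0$ and the same initial value and noise. We claim that, for $t\le2\rho^{-4}$,
\begin{equation}\label{eq:occ}
\int_{\T_\rho}(1+|U^0(x,t)|)^{-2}dx=O_{L^p}(\rho^{-1}R^{1/2}).
\end{equation}
As $v\notin u_0(\T)$, the maximum principle gives $|\E U^0|\ge c/\rho$. For $t\le\rho^{-4}R^{-2}$ the variance is at most $C\rho^{-2}/R$. Then $|U^0(x,t)|\ge c/(2\rho)$ outside an event of probability $Ce^{-c'R}$, and \eqref{eq:occ} follows.

For larger $t$, take distinct points $x_1,\dots,x_p$ and put $d_j=\min\{\rho^{-2}/R,\min_{i<j}|x_j-x_i|\}$. Let $\phi(x',t')=\phi_0((x'-x_j)/d_j,(t'-t)/d_j^2)$. The variable $W(L\phi)$ has variance $C/d_j$, and its covariance with $U^0(z)$ is $\phi(z)$. This equals one at $(x_j,t)$ and zero at $(x_i,t)$ for $i<j$. So the variance of $U^0(x_j,t)$ given the preceding values is at least $cd_j$. By successive conditioning, the $p$-th moment of the integral in \eqref{eq:occ} is at most
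\[
C_p\int\prod_jd_j^{-1/2}\,dx_p\cdots dx_1\le C_p(\rho^{-1}R^{1/2})^p,
\]
which proves the claim.

By BDG, $U-U^0=O_{L^p}(\eta/\rho)=O_{L^p}(1)$ pointwise. Hence, for $t\le2R$,
\[
G(x,t):=1+|U^0(x,t_0+t)-\overline\xi(x,t)|=O_{L^p}(R^{1/4}).
\]
We have $(1+|\overline\xi(x,t)|)^{-2}\le G(x,t)^2(1+|U^0(x,t_0+t)|)^{-1}$. The Cauchy--Schwarz inequality and \eqref{eq:occ} give $\|(1+|\overline\xi|)^{-1}\|^2=O_{L^p}(\rho^{-3/2}R^2)$. Thus $\eta\|(1+|\overline\xi|)^{-1}\|=O_{L^p}(\rho^{1/4}R)$. Since $\kappa^2=\rho^{1/5}$, Markov's inequality completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:exp}}
\begin{proof}
Let $U_\epsilon$ solve \eqref{eq:scaled} on $[0,S]$ from $\xi$, for $|\epsilon|\le\eta$. The coefficient $\sigma_\epsilon=\sqrt{1+\epsilon f}$ satisfies $|\partial_\epsilon^i\partial_y^j\sigma_\epsilon|\le C\omega^j$ and $|\partial_y\sigma_\epsilon|\le C\eta\omega$. The usual argument with difference quotients, BDG and Gronwall's lemma shows that $U_\epsilon(z)$ is smooth in $\epsilon$ in every $L^p(\Omega)$, uniformly in $z$. Its derivatives satisfy
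\[
U_\epsilon^{(k)}(z)=\int\Gamma_z\bigl(\partial_y\sigma_\epsilon(U_\epsilon)U_\epsilon^{(k)}+F_k\bigr)dW,
\]
where $F_k$ is a polynomial in $U_\epsilon^{(1)},\dots,U_\epsilon^{(k-1)}$ with coefficients bounded by $C\omega^k$. After applying BDG, the first term can be absorbed on the left because $\eta\omega R^{1/4}\to0$. Induction gives $U^{(k)}_\epsilon(z)=O_{L^p}(R^C)$ for $1\le k\le K$, and hence $\|U_\epsilon^{(k)}\|=O_{L^p}(\rho^{-1}R^C)$. Since $\eta\le\rho$, this proves
\begin{equation}\label{eq:der}
\eta^k\|U^{(k)}_\epsilon\|=O_{L^p}(\kappa^k)
\end{equation}
for $2\le k\le K$. For $k=1$ we use $U_0^{(1)}(z)=\frac12\int\Gamma_zf(U_0)\,dW$ and
\[
|f(U_0)|\le C(1+|U_0-\overline\xi|)(1+|\overline\xi|)^{-1}.
\]
By BDG and admissibility, $\eta\|U_0^{(1)}\|=O_{L^p}(\kappa^2R)$. Also $\eta\|U_\epsilon^{(1)}-U_0^{(1)}\|=O_{L^p}(\eta^2\rho^{-1}R^C)$. So \eqref{eq:der} holds for $k=1$ as well.

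Let $\Phi$ be bounded and measurable. By the Cameron--Martin formula, $g\mapsto\E\Phi(g+\dot V)$ is smooth on $L^2$ with bounded derivatives. Its derivative in the directions $g_1,\dots,g_j$ is the expectation of $\Phi(g+\dot V)$ times the Wick product ${:}V(g_1)\cdots V(g_j){:}$. The chain rule gives
\[
\partial_\epsilon^k\,\E\Phi(U_\epsilon+\dot V)=\E[\Phi(U_\epsilon+\dot V)\Theta_{k,\epsilon}],\qquad
\Theta_{k,\epsilon}=\sum_\pi{:}\prod_{I\in\pi}V(U_\epsilon^{(|I|)}){:}\,,
\]
where $\pi$ runs over the partitions of $\{1,\dots,k\}$ and the Wick products are taken given $W$. Gaussian moment bounds and \eqref{eq:der} give $\eta^k\Theta_{k,\epsilon}=O_{L^p}(\kappa^k)$. Put $\LL_k^S=\E[\Theta_{k,0}\mid U_0+\dot V]/k!$. Taylor's formula and the supremum over $|\Phi|\le1$ give the proposition.
\end{proof}

\subsection{Proof of Proposition \ref{prop:even}}
We first describe the Gaussian model $\epsilon=0$. On $L^2(\T_\rho\times[0,S])$, let $\mathsf G$ be convolution with $\Gamma$, and put $\mathsf J=(\Id+\mathsf G\mathsf G^*)^{-1}$. Let $\Pi$, $H$ and $B$ be the kernels of
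\[
\Id-\mathsf J=\mathsf J\mathsf G\mathsf G^*,\qquad\mathsf J\mathsf G,\qquad\mathsf G^*\mathsf J\mathsf G .
\]
We use the versions for which $\Pi$, $B$ and $H(z,z')-\Gamma(z-z')=-\int\Pi(z,w)\Gamma(w-z')\,dw$ are continuous. Define
\begin{equation}\label{eq:mq}
\begin{aligned}
m(z)&=Y(\Pi(z,\cdot))+\int H(z,(x',0))\xi(x')\,dx',\\
q(z)&=Y(H(\cdot,z))-\int B(z,(x',0))\xi(x')\,dx'.
\end{aligned}
\end{equation}
Thus $m=\overline\xi+(\Id-\mathsf J)(Y-\overline\xi)$ and $q=\mathsf G^*\mathsf J(Y-\overline\xi)$. For $\epsilon=0$, the field $U$ given $Y$ is Gaussian with mean $m$ and covariance $\Pi$.

\begin{lemma}\label{lem:gauss}
Let $\mathsf N^S$ be any of the kernels $\Pi,H,B$ on $[0,S]$.
\begin{enumerate}
\item[(i)] $|\Pi(z,z')|+|B(z,z')|+|H(z,z')-\Gamma(z-z')|\le CR^2$.
\item[(ii)] $|\mathsf N^S(z,z')|\le Ce^{-|t-t'|}$ if $|t-t'|\ge1$.
\item[(iii)] $|\mathsf N^{2R}(z,z')-\mathsf N^R(z,z')|\le Ce^{-R/4}$ if $t,t'\le R$ and $t\wedge t'\le3R/4$.
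\item[(iv)] If $z_1,\dots,z_k$ have times at least one, then $\sum_{j,l}\lambda_j\lambda_l\Pi(z_j,z_l)\ge c_k(\sum_j\lambda_j)^2$ for all real $\lambda_j$, where $c_k>0$ depends only on $k$.
\item[(v)] $\|\mathsf K_0^\xi(y,\cdot)-\mathsf K_0^0(y,\cdot)\|_\TV\le C\rho^{-6}e^{-R}$ for admissible $\xi$ and almost every $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $0\le\mathsf J\le\Id$, both $\Pi$ and $B$ are bounded by $\int_0^S\!\int\Gamma^2\le CR$. With the formula for $H-\Gamma$, this gives (i).

Consider a spatial Fourier mode on which $-\frac12\partial_x^2$ has eigenvalue $\mu\ge0$. Put $b=\sqrt{1+\mu^2}$ and $\varrho=(b-\mu)/(b+\mu)\in(0,1]$. On this mode, $\Pi$ is the Green function of $(-\partial_t+\mu)(\partial_t+\mu)+1=-\partial_t^2+b^2$ with boundary conditions $\phi(0)=0$ and $\phi'(S)+\mu\phi(S)=0$. Explicitly,
\[
\Pi_\mu(t,t')=\frac{e^{-b|t-t'|}-e^{-b(t+t')}}{2b}
+\frac{\varrho\,e^{-b(2S-t-t')}(1-e^{-2bt})(1-e^{-2bt'})}{2b(1+\varrho e^{-2bS})}.
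\]
The operator identities $\Pi=H\mathsf G^*$ and $\mathsf GB=\mathsf G-H$ give $H_\mu=(\partial_{t'}+\mu)\Pi_\mu$ and $B_\mu=-(\partial_t+\mu)H_\mu$ for $t\ne t'$. So each of the three kernels is the sum of a term that does not depend on $S$ and is bounded by $Cbe^{-b|t-t'|}$, and a term bounded by $Cbe^{-b(2S-t-t')}$. Since $b\ge1$, the sum over all modes satisfies $\rho^2\sum be^{-bd}\le Ce^{-d}$ for $d\ge1$. This proves (ii) and (iii), where the case $t=t'$ follows by continuity.

For (iv), let $\phi=1-\prod_j(1-\phi_0(\cdot-z_j))$. It vanishes at time zero and equals one at each $z_j$. The Gaussian variable $N=W(L\phi)-V(\phi)$ has variance at most $C_k$. Since $\mathsf GL\phi=\phi$, it is uncorrelated with $Y$, hence independent of $Y$, and its covariance with $\sum_j\lambda_jU(z_j)$ is $\sum_j\lambda_j$. The Cauchy--Schwarz inequality, applied given $Y$, proves (iv).

The two Gaussian measures in (v) have the same covariance, which dominates $\Id$. Their means differ by the heat flow of the function $x\mapsto\int H^R((x,R),(x',0))\xi(x')\,dx'$. By (ii), this difference has $L^2$-norm at most $C\rho^{-6}e^{-R}$, which proves (v).
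\end{proof}

Given points $z_1,\dots,z_k$ and frequencies $\lambda_1,\dots,\lambda_k$, write $m_j=m(z_j)$, $H_{jl}=H(z_j,z_l)$, and so on. For $I\subset[k]=\{1,\dots,k\}$, define
\begin{equation}\label{eq:M}
\mathsf M_I=\Bigl(\prod_{j\in I}\partial^2_{\alpha_j}\Bigr)\exp\Bigl\{\sum_{j\in I}(i\lambda_jm_j+\alpha_jq_j)
-\frac12\sum_{j,l\in I}\bigl(\lambda_j\lambda_l\Pi_{jl}-2i\lambda_j\alpha_lH_{jl}+\alpha_j\alpha_lB_{jl}\bigr)\Bigr\}\Big|_{\alpha=0}.
\end{equation}
The singularities of these expressions are controlled by
\begin{equation}\label{eq:w}
\mathsf w=\prod_{l\le k}\Bigl(1+\sum_{j\le k}\Gamma(z_j-z_l)\Bigr)^2,\qquad\int\mathsf w\,dz_1\cdots dz_k\le C_k(R\rho^{-2})^k .
\end{equation}
To see the bound, order the times and integrate the earliest point first. Since $\Gamma$ vanishes at non-positive times, this point occurs only in its own factor.

\begin{lemma}\label{lem:coef}
For $1\le k<K$,
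\begin{equation}\label{eq:coef}
\LL_k^S=\frac1{2^kk!}\int\mathsf M_{[k]}\prod_{j\le k}dz_j\,\nu(d\lambda_j).
\end{equation}
\end{lemma}

\begin{proof}
Let $U^{[t]}$ solve \eqref{eq:scaled} up to time $t$, and the same equation with $\epsilon=0$ afterwards. Let $\mu$ be the sum of a measure with smooth density and finitely many real point masses. Put
\[
g_\mu(z)=\int\Gamma(z'-z)\,\mu(dz'),\qquad Z_t(\mu)=\E\exp\Bigl(i\int U^{[t]}d\mu\Bigr).
\]
The conditional expectation of this exponential given $\F_t$ is
\[
\exp\Bigl(i\int\overline\xi\,d\mu+i\int_{t'<t}g_\mu\sigma_\epsilon(U)\,dW-\frac12\int_{t'>t}g_\mu^2\,dz'\Bigr).
\]
It\^o's formula and the identity $\sigma_\epsilon^2(y)-1=\epsilon\int e^{i\lambda y}\nu(d\lambda)$ give
\[
Z_t(\mu)=Z_0(\mu)-\frac\epsilon2\int_{t'<t}\int g_\mu(z')^2Z_{t'}(\mu+\lambda\delta_{z'})\,\nu(d\lambda)\,dz',
\]
where $\delta_{z'}$ is the unit mass at $z'$. We iterate this, starting from $t=S$ and $\mu=\varphi\,dz$ with $\varphi$ smooth. Since $|Z_t|\le1$, \eqref{eq:w} shows that the remainder after the term of order $k$ is $O(\epsilon^{k+1})$ for fixed $\rho$. A mass at time $t'$ does not affect $g_\mu$ at times $t\ge t'$, so the time-ordered integrals can be symmetrized. The coefficient of $\epsilon^k$ in $Z_S(\varphi\,dz)$ is therefore
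\[
\frac1{2^kk!}\int Z_0(\mu)\prod_{j\le k}\bigl(-g_\mu(z_j)^2\bigr)\,dz_j\,\nu(d\lambda_j),\qquad\mu=\varphi\,dz+\sum_j\lambda_j\delta_{z_j}.
\]
Let $\Phi(Y)=e^{iY(\varphi)}$. By Proposition \ref{prop:exp}, this coefficient times $e^{-\|\varphi\|^2/2}$ equals $\E_0[\Phi\LL_k^S]$. With $k_\alpha=\sum_l\alpha_l\Gamma(\cdot-z_l)$ we have $\int k_\alpha d\mu=\sum_l\alpha_lg_\mu(z_l)$, and so
\[
e^{-\|\varphi\|^2/2}Z_0(\mu)\prod_j\bigl(-g_\mu(z_j)^2\bigr)
=\Bigl(\prod_j\partial_{\alpha_j}^2\Bigr)\E_0\Bigl[\Phi(Y+k_\alpha)\,e^{i\sum_j\lambda_j(U+k_\alpha)(z_j)}\Bigr]\Big|_{\alpha=0}.
\]
On the right, condition on $Y$ and then take $Y+k_\alpha$ as the new variable. The shift turns $m_j+k_\alpha(z_j)$ into $m_j+\sum_l\alpha_lH_{jl}$. It also produces the Cameron--Martin factor $\exp(\sum_j\alpha_jq_j-\frac12\sum_{j,l}\alpha_j\alpha_lB_{jl})$. Hence the right side is $\E_0[\Phi\,\mathsf M_{[k]}]$. The integral in \eqref{eq:coef} converges in $L^1$ by \eqref{eq:w} and \eqref{eq:prod} below. Both sides of \eqref{eq:coef} thus have the same integral against every $e^{iY(\varphi)}$, so they agree.
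\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:even}]
By Lemma \ref{lem:coef} and the moment--cumulant formula,
\begin{equation}\label{eq:cum}
\Lambda_k^S=\frac1{2^kk!}\int\mathsf C^{\xi,S}\prod_{j\le k}dz_j\,\nu(d\lambda_j),\qquad
\mathsf C^{\xi,S}=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{I\in\pi}\mathsf M_I,
\end{equation}
where $\pi$ runs over the partitions of $[k]$. Let $\mathsf C^{0,S}$ and $\Lambda_k^{0,S}$ be the same expressions with $\xi=0$ in \eqref{eq:mq}. The functions $\Lambda_k^{0,S}$ are real, because $\nu$ is symmetric. We set $\Delta_k=\Lambda_k^{0,2R}-\Lambda_k^{0,R}$ for even $k$, and $\Delta_k=0$ for odd $k$.

Under $\PP_0^{\xi,2R}$ we have $Y(\varphi)=O_{L^p}(\rho^{-4}\|\varphi\|)$. By Lemma \ref{lem:gauss}(i), $q(z)=O_{L^p}(\rho^{-5})$, whether $\xi$ or $0$ is used in \eqref{eq:mq}. Each product $\prod_{I\in\pi}\mathsf M_I$ equals
\[
\exp\Bigl(i\sum_j\lambda_jm_j-\frac12\sum_{I\in\pi}\sum_{j,l\in I}\lambda_j\lambda_l\Pi_{jl}\Bigr)
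\]
times a fixed polynomial in the entries of $\lambda,q,B,H$. For each $l$, this polynomial has degree at most two in $(H_{jl})_j$. Therefore, for small $\rho$,
\begin{equation}\label{eq:prod}
\Bigl\|\prod_{I\in\pi}\mathsf M_I\Bigr\|_1\le\rho^{-C_1}\mathsf w\,\exp\Bigl(-\frac12\sum_{I\in\pi}\sum_{j,l\in I}\lambda_j\lambda_l\Pi_{jl}\Bigr),
\end{equation}
where $C_1$ depends only on $K$.

The same structure gives a stability bound. Suppose the entries of $m,q,\Pi,H,B$ are changed by real amounts $O_{L^p}(\rho^{-C}e^{-cR})$, and the matrix $\Pi$ remains positive semidefinite. Then each product changes by $O_{L^1}(\rho^{-C'}e^{-cR}\mathsf w)$. We call such an error \emph{negligible}. By \eqref{eq:w} and the choice of $R$, its integral is smaller than every power of $\rho$. We now split the configurations in \eqref{eq:cum} into three classes.

\emph{Class 1: two consecutive ordered times differ by at least $R/(4K)$.} This gap divides the points into two groups. By Lemma \ref{lem:gauss}(ii), setting all entries of $\Pi,H,B$ between the groups to zero causes a negligible error. After this change every $\mathsf M_I$ factorizes over the two groups, so the cumulant vanishes. Hence $\mathsf C^{\xi,S}$ and $\mathsf C^{0,S}$ are negligible.

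\emph{Class 2: there is no such gap, and all times are at most $3R/4$.} These configurations are the same for $S=R$ and $S=2R$. By Lemma \ref{lem:gauss}(ii), (iii) and \eqref{eq:mq}, all entries agree for the two values of $S$ up to $O_{L^p}(\rho^{-C}e^{-R/4})$. So $\mathsf C^{\xi,2R}-\mathsf C^{\xi,R}$ and $\mathsf C^{0,2R}-\mathsf C^{0,R}$ are negligible.

\emph{Class 3: there is no such gap, and some time exceeds $3R/4$.} Then all times exceed $R/2$. By Lemma \ref{lem:gauss}(ii), the terms containing $\xi$ in \eqref{eq:mq} are $O(\rho^{-4}e^{-R/2})$. So $\mathsf C^{\xi,S}-\mathsf C^{0,S}$ is negligible.

This proves the proposition for even $k$. For odd $k$, it remains to bound $\mathsf C^{\xi,S}$ itself on Class 3. Every partition of $[k]$ has a block $I$ of odd size. Each $\lambda_j$ is within distance one of $\omega$ or $-\omega$, so
\[
\Bigl|\sum_{j\in I}\lambda_j\Bigr|\ge\omega-K\ge\omega/2 .
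\]
By Lemma \ref{lem:gauss}(iv), the exponential in \eqref{eq:prod} is at most $e^{-c\omega^2}=\rho^{cA^2}$, where $c>0$ depends only on $K$. By \eqref{eq:w}, Class 3 contributes $O_{L^1}(\rho^{cA^2-C_1-3K})$. We choose $A$ with $cA^2\ge C_1+3K+60$, which completes the proof.
\end{proof}

\end{document}
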